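# Distribution-Free Fair Federated Learning with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Group fairness can be enforced in federated learning with one round of post-processing: each client uploads a quantile sketch of its scores, and the server returns a threshold for each group. However, it is not known how long the upload must be, or whether a threshold is the best thing to return. This paper shows that, with $S$ heterogeneous clients,
$$\Theta\!\left(\frac{\log(1+\sqrt{S\epsilon})}{\epsilon\sqrt S}\right)$$
bits per client are necessary and sufficient to guarantee Equality of Opportunity while staying within $\epsilon$ of the fair Bayes error. For $S\le 1/\epsilon$ this is $\Theta(\epsilon^{-1/2})$, which is less than quantile estimation requires when $S\ll1/\epsilon$. Our algorithm, QuotaFair, reaches this rate by returning quotas that the clients meet with local ranks. We also prove that for fixed $S$, every protocol that returns one shared classifier needs $\Omega(\epsilon^{-1}/\log(1/\epsilon))$ bits. The fairness guarantee is finite-sample and distribution-free, and only the total sample has to be large.

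## 1 Introduction

Federated learning lets institutions such as hospitals build a common model without pooling their records. When the model is used for decisions about people, it should treat demographic groups equally across the whole federation. Post-processing is well suited to this task, because it needs no retraining and only one exchange with the server.

FedFaiREE (Yin et al., 2024) is a distribution-free method of this kind. Each client uploads a Q-digest of its scores. The server converts candidate thresholds into approximate local ranks, assesses fairness through the Beta law of order statistics, and broadcasts the best pair of thresholds. The rank error of the sketch enters the accuracy bound linearly, as does the inverse of the local sample size. An excess error of $\epsilon$ therefore calls for a sketch with about $1/\epsilon$ counters, and for about $1/\epsilon$ records on each client.

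In that method, local ranks serve only to evaluate thresholds. We ask what happens if the roles are exchanged. *If the server may tell each client how many positives to accept, rather than where to cut, how many bits does fairness cost?*

The exchange matters for the following reason. Suppose that a sketch misplaces a mass $\Delta$ of scores by a distance $r$. Under a common threshold, the server misjudges the true positive rate by $\Delta$. If the client instead moves its own cut to match what the server believes, the fairness error disappears, and the loss in accuracy is only $r\Delta$.

We make three contributions. First, we introduce QuotaFair, which turns this observation into a finite-sample guarantee. Second, we prove a matching lower bound for all one-shot protocols. Third, we show that no shared classifier achieves the same saving, even if it is randomized or non-monotone in the score. Table 1 summarizes the results.

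**Table 1.** Bits per client for excess error $\epsilon$, up to constants, when $2\le S\le c/\epsilon^2$. Here $\Lambda=\log(e/\epsilon)$.

| Output | Sufficient | Necessary |
|---|---|---|
| One shared classifier | $\dfrac{\log(1+\sqrt S)}{\epsilon\sqrt S}$ | $\dfrac{\log(1+\sqrt S/\Lambda)}{\epsilon\sqrt S}$ |
| Client-dependent classifier | $\dfrac{\log(1+\sqrt{S\epsilon})}{\epsilon\sqrt S}$ | $\dfrac{\log(1+\sqrt{S\epsilon})}{\epsilon\sqrt S}$ |

### 1.1 Additional Related Work

**Fair Post-Processing.** Group-wise thresholds go back to Hardt et al. (2016). The Lagrangian form of the optimal thresholds, which we use, is given by Zeng et al. (2022). FaiREE (Li et al., 2023) obtains finite-sample guarantees from order statistics for centralized data. In federated learning, LoGoFair (Zhang et al., 2025) already uses client-dependent classifiers, and fits them by iterative optimization. We know of no earlier lower bound on the message length of one-shot fair post-processing.

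**Distributed Quantiles.** The Q-digest (Shrivastava et al., 2004) uses $O(\epsilon^{-1}\log U)$ counters on a universe of size $U$. Random sampling reduces the cost to $O(1/(\epsilon\sqrt S))$ words per client (Huang et al., 2011). Woodruff and Zhang (2012) prove that approximating all quantiles takes $\Omega(\min\{\sqrt S/\epsilon,\epsilon^{-2}\})$ bits in total, even with interaction. Our total of $O(S/\sqrt\epsilon)$ is smaller when $S\ll1/\epsilon$, so a better quantile sketch could not deliver it. Our histograms use the familiar random offset of this literature (Agarwal et al., 2012). Our lower bound combines augmented indexing (Miltersen et al., 1998) with anti-concentration given the transcript, which Woodruff and Zhang also use. The new difficulty is that clients act on private data after the server has replied.

**Convex Approximation and Allocation.** The exponent $1/2$ is the metric entropy exponent of univariate convex functions (Dudley, 1974; Bronshtein, 1976), and our quotas are approximate subgradients (Brøndsted and Rockafellar, 1965). Choosing between thresholds and quotas parallels choosing between prices and quantities (Weitzman, 1974). Dobzinski et al. (2014) study one-round communication for combinatorial allocation. Dubey and Huo (2026) find a second-order loss from quantization in federated testing.

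## 2 Preliminaries

A record consists of features $X$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. Client $i\in[S]$ has distribution $P_i$. A test record comes from a uniformly chosen client, which classifies it. We write $\bar{\mathbb E}$ for expectation over this client and record, with the classifier held fixed, and we put $p_a=\bar{\mathbb E}[Y\mathbb 1\{A=a\}]$.

**Definition 2.1** (Federated classifier). A classifier is a tuple $\phi=(\phi_1,\dots,\phi_S)$, where $\phi_i(x,a)\in[0,1]$ is the probability that client $i$ predicts $1$. It is *shared* if all $\phi_i$ coincide. Its misclassification error is
$$R(\phi)=\bar{\mathbb E}[Y]+\bar{\mathbb E}[\phi\,(1-2Y)].$$

**Definition 2.2** (Equality of Opportunity; Hardt et al., 2016). The difference between the true positive rates of the two groups is
$$DEOO(\phi)=\bar{\mathbb E}\big[\phi\,Y\,(2A-1)/p_A\big].$$
The fair Bayes error at tolerance $\alpha$ is $R^*_\alpha=\inf\{R(\phi):|DEOO(\phi)|\le\alpha\}$.

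**Notation.** We are given a score $f(x,a)\in[0,1]$. With $\eta_i(x,a)=P_i(Y=1\mid x,a)$, its error is $\epsilon_0=S^{-1}\sum_i\mathbb E_i|f-\eta_i|$. We work with the *cost*
$$Z=1/f(X,A)-2\in[-1,\infty].$$
If $\epsilon_0=0$, accepting a mass $w$ of positives at cost $z$, together with the negatives of the same score, changes $R$ by $wz$. Let
$$\nu_{i,a}(\cdot)=P_i(Y=1,A=a,Z\in\cdot),\qquad G_{i,a}(z)=\nu_{i,a}((-\infty,z]).$$
Constants $c,C>0$ depend only on the number $\kappa$ introduced below. We put $\|V\|_\psi=\inf\{t:\mathbb Ee^{|V|/t}\le2\}$, and write $V=O_\psi(r)$ when $\|V\|_\psi\le Cr$.

## 3 Enabling Fairness with Short Messages

This section presents QuotaFair under the following sampling model.

**Assumption 3.1.** There are $S\ge2$ independent clients. Client $i$ holds $2n$ i.i.d. records from $P_i$, and $f$ does not depend on these records. For a known $\kappa\in(0,1/16]$, we have $p_0,p_1\ge\kappa$.

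The $P_i$ are otherwise arbitrary. Scores may have atoms, and a client may lack a group entirely. Each client splits its records into two halves of size $n$. Hats denote empirical versions of $\nu$ and $G$ on the first half, and checks denote those on the second half.

### 3.1 Problem formulation

**Definition 3.2** (One-shot protocol). Each client uploads at most $b$ bits, and the server sends a reply of any length. Client $i$ then forms $\hat\phi_i$ from the reply and its own data. Public and private randomness are allowed. The protocol is *shared* if all clients use one classifier, determined by the reply.

We want $|DEOO(\hat\phi)|\le\alpha$ for every federation, and $R(\hat\phi)\le R^*_\alpha+\epsilon$ when $\epsilon_0=0$, with probability at least $1-\delta$. Throughout, $0<\epsilon\le\alpha\le1$, $0<\delta<1$ and $S\le\epsilon^{-2}$.

When $\epsilon_0=0$, the shared classifier $\bar{\mathbb E}[\phi\mid X,A]$ has the same error and the same $DEOO$ as $\phi$. The two kinds of protocol thus have the same optimum, and any gap between them comes from communication.

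For a large constant $C_0$, define
$$\rho=\frac1{\lceil C_0\log(2/\delta)/\epsilon\rceil},\quad M=\Big\lceil\frac1{\rho\sqrt S}\Big\rceil,\quad K=\lceil2/\kappa\rceil,\quad \mathcal Z=\rho\mathbb Z\cap[-K,K].$$
In the rest of this section we assume $Sn\ge\rho^{-2}$.

A *candidate* for group $a$ at $z\in\mathcal Z$ has two parts for each client. The first is a rule $\phi^z_{i,a}$ that agrees with $\mathbb 1\{Z\le z\}$ whenever $|Z-z|>1$. The second is a *quota* $q_{i,a}(z)$, which the server can compute from the upload. For $z<-1$, the rule rejects everyone and the quota is $0$.

Let $q_a(z)=S^{-1}\sum_iq_{i,a}(z)$. The accepted mass and the regret of the candidate are
$$v_a(z)=\bar{\mathbb E}\big[Y\mathbb 1\{A=a\}\,\phi^z\big],\qquad \gamma_a(z)=\bar{\mathbb E}\big[Y\mathbb 1\{A=a\}\,|Z-z|\,|\phi^z-\mathbb 1\{Z\le z\}|\big].$$
Fairness will require $v_a\approx q_a$, and accuracy will also require $\gamma_a\approx0$. When describing one client and one group, we drop the indices $i,a$.

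### 3.2 Candidate set construction with local ranks

Our main construction, the *rank sketch*, is used when $S\le1/\rho$. The client encodes the integral of $\hat G$ through its Moreau envelope:
$$\Psi(z)=\int_{-\infty}^z\hat G(u)\,du,\qquad \Phi(y)=\min_x\Big\{\Psi(x)+\tfrac12(x-y)^2\Big\}.$$
For the points $y_j=j\sqrt\rho$ with $|y_j|\le K+3$, let $N_j$ be the integer nearest to $\Phi(y_j)/\rho$. The client uploads the second differences of $(N_j)$. The server forms
$$\tilde\Psi(x)=\max_j\Big\{\rho N_j-\tfrac12(x-y_j)^2\Big\}.$$
For $z\ge-1$, it sets $q(z)=\frac12(q^-(z)+q^+(z))$, where
$$q^+(z)=\inf_{0<r\le1}\frac{\tilde\Psi(z+r)-\tilde\Psi(z)+2\rho}r,\qquad q^-(z)=\sup_{0<r\le1}\frac{\tilde\Psi(z)-\tilde\Psi(z-r)-2\rho}r .$$

The discrepancy $\Delta=q(z)-\hat G(z)$ can be much larger than $\rho$, but the client knows it. If $|\Delta|<8\rho$, the client uses $\mathbb 1\{Z\le z\}$. Otherwise it sets
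$$r=\frac{8\rho}{|\Delta|},\qquad k=\lfloor(n+1)|\Delta|\rfloor,\qquad W=\begin{cases}(z,z+r],&\Delta>0,\\ (z-r,z],&\Delta<0.\end{cases}$$
It then moves its threshold from $z$ into $W$ by $k$ local ranks, counted on the second half of its data.

Precisely, order the points of $W$ by their distance from $z$, breaking ties with independent uniform marks attached to all records, including test records. Reverse the decision $\mathbb 1\{Z\le z\}$ on all points up to the $k$-th second-half positive of the group. If $W$ contains fewer than $k$ such positives, reverse it on all of $W$. If $k=0$, reverse nothing.

Taking the midpoint of $q^-$ and $q^+$ ensures that $W$ contains more mass than the move needs.

**Proposition 3.3.** *The rank sketch has at most $C\rho^{-1/2}$ bits. Whenever $|\Delta|\ge8\rho$, we have $\hat\nu(W)\ge\frac32|\Delta|$.*

The rank $k$ is independent of the records on which it is counted. The Beta law of order statistics therefore applies exactly, however the server selects $z$.

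**Proposition 3.4.** *Under Assumption 3.1, let $S\le1/\rho$. Let $z\in\mathcal Z$ be any function of the first halves of the data and of independent randomness. Then*
$$v_a(z)-q_a(z)=O_\psi(\rho),\qquad \gamma_a(z)=O_\psi(\rho).$$

### 3.3 Candidate set construction with rounded histograms

With many clients, it is cheaper to let rounding errors cancel. The client takes a finite set of cut points in $[-K,K]$ that contains $-K$. Its rule is $\mathbb 1\{Z\le\tau(z)\}$, where $\tau(z)$ is the largest cut point not exceeding $z$. It draws $U$ uniformly from $[0,1)$ and uploads the nondecreasing sequence $\lfloor M\hat G(t)+U\rfloor$, indexed by the cut points $t$. The quota is
$$q(z)=\lfloor M\hat G(\tau(z))+U\rfloor/M .$$
We use two choices of cut points.

- **Shared histogram.** The cut points are $\mathcal Z$.
- **Adaptive histogram.** Divide $(-K,K]$ into left-open cells of length $1/H$, where $H=\lceil\sqrt S\rceil$. Split each cell $I$ into $\sigma_I=1+\lfloor M\check\nu(I)\rfloor$ equal parts. The cut points are all the endpoints, and the numbers $\sigma_I$ are also uploaded.

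**Proposition 3.5.** *Under Assumption 3.1, the shared histogram has at most $CM\log(1+\sqrt S)$ bits and zero regret. The adaptive histogram has at most $CM\log(2+S\rho)$ bits and satisfies $\max_z\gamma_a(z)=O_\psi(\rho)$.*

### 3.4 Selection of the final classifier

Each client also sends its first-half frequency of $\{Y=1,A=a\}$, rounded without bias to an adjacent multiple of $1/M$ using fresh randomness. Let $\tilde p_a$ be the average of these numbers, projected onto $[\kappa,1]$.

For $\lambda\in\rho\mathbb Z\cap[-2,2]$, let $z_1(\lambda)$ and $z_0(\lambda)$ be $\lambda/\tilde p_1$ and $-\lambda/\tilde p_0$, rounded down to $\mathcal Z$. Let $\phi^\lambda$ use these two candidates, and put
$$d(\lambda)=\frac{q_1(z_1(\lambda))}{\tilde p_1}-\frac{q_0(z_0(\lambda))}{\tilde p_0}.$$
Extend $\phi^\lambda$ and $d(\lambda)$ to $[-2,2]$ by linear interpolation. Since $z_0(2)$ and $z_1(-2)$ are below $-1$, we have $d(-2)\le0\le d(2)$. By continuity, step 4 below is well defined.

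> **Algorithm 1: QuotaFair**
>
> **Input:** local datasets, score $f$, parameters $\alpha,\epsilon,\delta,\kappa$.
>
> **Client side:**
> 1. For each group, upload the rounded frequency and a sketch. If a shared classifier is required, use the shared histogram. Otherwise use the rank sketch when $S\le1/\rho$, and the adaptive histogram when $S>1/\rho$.
>
> **Server side:**
>
> 2. Compute $d$, and set $\alpha'=\alpha-\epsilon/4$.
> 3. If $|d(0)|\le\alpha'$, set $\hat\lambda=0$.
> 4. If $d(0)<-\alpha'$, take the smallest $\hat\lambda>0$ with $d(\hat\lambda)=-\alpha'$. If $d(0)>\alpha'$, take the largest $\hat\lambda<0$ with $d(\hat\lambda)=\alpha'$.
> 5. Return the candidates and the interpolation weight that define $\phi^{\hat\lambda}$.
>
> **Output:** $\hat\phi=\phi^{\hat\lambda}$.

In all cases,
$$|d(\hat\lambda)|\le\alpha',\qquad \hat\lambda\,d(\hat\lambda)=-|\hat\lambda|\,\alpha'.\tag{1}$$

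**Proposition 3.6.** *Under Assumption 3.1, $\tilde p_a-p_a=O_\psi(\rho)$ and $DEOO(\hat\phi)-d(\hat\lambda)=O_\psi(\rho)$.*

## 4 Theoretical Guarantees

We first state the guarantees of the algorithm. All proofs are in Appendix A.

**Theorem 4.1.** *Under Assumption 3.1, let $\epsilon\le\alpha$, $S\le\epsilon^{-2}$ and $Sn\ge C\log^2(2/\delta)/\epsilon^2$. With probability at least $1-\delta$, the output of QuotaFair satisfies both of the following:*

*(1) $|DEOO(\hat\phi)|\le\alpha$;*

*(2) $R(\hat\phi)\le R^*_\alpha+\epsilon+C\epsilon_0$.*

*The number of bits uploaded by each client is at most*
$$C\log\frac2\delta\cdot\frac{\log(1+\sqrt{S\epsilon})}{\epsilon\sqrt S},\qquad\text{or}\qquad C\log\frac2\delta\cdot\frac{\log(1+\sqrt S)}{\epsilon\sqrt S}\quad\text{in the shared version.}$$

Part (1) holds however poor the score is. The sample size condition concerns only the total $Sn$, so individual clients may be small. The next theorem bounds the cost of every other protocol.

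**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le\alpha\le1/4$ and $2\le S\le c/\epsilon^2$. Let $X\in[0,1]$ and $f(x,a)=x$. Suppose that a one-shot protocol achieves*
$$|DEOO(\hat\phi)|\le\alpha\quad\text{and}\quad R(\hat\phi)\le R^*_\alpha+\epsilon$$
*with probability at least $3/4$, for every federation that satisfies Assumption 3.1 and has $\epsilon_0=0$. Then:*

*(1) $b\ge c\,\dfrac{\log(1+\sqrt{S\epsilon})}{\epsilon\sqrt S}$.*

*(2) If the protocol is shared, then $b\ge c\,\dfrac{\log(1+\sqrt S/\Lambda)}{\epsilon\sqrt S}$, where $\Lambda=\log(e/\epsilon)$.*

*Both bounds hold for every $n$, even if each client knows its own distribution.*

For fixed $\kappa$ and $\delta\le1/4$, the two theorems determine the optimal message length up to constants:
$$b\asymp\begin{cases}\epsilon^{-1/2},&2\le S\le1/\epsilon,\\[4pt] \dfrac{\log(2S\epsilon)}{\epsilon\sqrt S},&1/\epsilon\le S\le c/\epsilon^2.\end{cases}$$
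Thus adding clients does not shorten the optimal message until there are about $1/\epsilon$ of them.

For shared protocols, the bounds match when $S\ge\Lambda^3$, and the optimal length is then $\Theta(\log S/(\epsilon\sqrt S))$. For smaller $S$ they differ by at most a factor $O(\Lambda)$, and we have not closed this gap. Up to logarithms, requiring a shared classifier multiplies the cost by $1/\sqrt{S\epsilon}$ whenever $S\le1/\epsilon$.

## 5 Extension to Different Scenarios

### 5.1 Unequal Client Sizes

The rank sketch also applies when weights are proportional to sample sizes, as in the experiments of Yin et al. (2024). Let client $i$ hold $2n_i\ge2$ records and have known weight $\pi_i=n_i/N$, where $N=\sum_in_i$. All averages over clients are now weighted by $\pi$.

**Theorem 5.1.** *Let $\epsilon\le\alpha$, $S\le1/\epsilon$ and $N\ge C\log^2(2/\delta)/\epsilon^2$. Then conclusions (1) and (2) of Theorem 4.1 can be achieved with probability at least $1-\delta$, using $C\sqrt{\log(2/\delta)/\epsilon}$ bits per client.*

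### 5.2 Label Shift in Test Set

Suppose that the joint law of the test client and record is reweighted by $w_Y$, where $w_0,w_1\in[\kappa,1/\kappa]$ are known to the server.

**Theorem 5.2.** *Theorem 4.1 holds for a modified version of QuotaFair, with $R$ and $R^*_\alpha$ computed under the shifted law. The uploads do not depend on $(w_0,w_1)$.*

The server can therefore respond to a new label shift without collecting new sketches.

## 6 Conclusion

This paper determines the one-shot communication cost of distribution-free Equality of Opportunity. Up to $1/\epsilon$ clients, it is optimal to return quotas and let the clients meet them with local ranks. Beyond that point, it is optimal to let rounding errors cancel.

The saving has a price: two people with the same score near the threshold may be treated differently at different clients. Theorem 4.2 shows that this cannot be avoided. Our accuracy guarantee also needs the score to be accurate for the individual clients on average, which is stronger than accuracy for their mixture. The results are theoretical, and we have not optimized the constants. Tolerances $\alpha\ll\epsilon$, Equalized Odds and correlated clients are left for future work.

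## A Proofs

We first collect some standard facts.

**Lemma A.1.**

*(i) $\|\cdot\|_\psi$ is a norm, and $\mathbb P(|V|>t\|V\|_\psi)\le2e^{-t}$. Conversely, if $\mathbb P(|V|>x)\le Ce^{-x/r}$ for all $x>0$, then $V=O_\psi(r)$.*

*(ii) Independent centered variables satisfy $\|\sum_jV_j\|_\psi\le C(\sum_j\|V_j\|_\psi^2)^{1/2}$.*

*(iii) For independent $V_1,\dots,V_N\in(-\infty,\infty]$ with arbitrary laws,*
$$\sup_z\Big|\frac1N\sum_j\big(\mathbb 1\{V_j\le z\}-\mathbb P(V_j\le z)\big)\Big|=O_\psi(N^{-1/2}).$$

Parts (i) and (ii) follow from Sections 2.7 and 2.8 of Vershynin (2018). For (iii), symmetrize and sort the $V_j$. The supremum is then bounded by $2/N$ times the maximum modulus of an $N$-step simple random walk, to which Lévy's and Hoeffding's inequalities apply. When we use (iii) for the positives of one group, all other records receive the value $\infty$.

### A.1 Proof for Proposition 3.3

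**Length.** The function $\Phi$ is convex, as a partial minimum of a jointly convex function. So is
$$y^2/2-\Phi(y)=\max_x\{xy-x^2/2-\Psi(x)\}.$$
Hence the second differences of $\Phi(y_j)$ lie in $[0,\rho]$, and those of $N_j$ lie in $\{-2,\dots,3\}$. Since $\Phi=0$ on $(-\infty,-1]$, the first two $N_j$ vanish. Three bits per grid point therefore determine all the $N_j$.

**Approximation.** Fix $x\in[-K-1,K+1]$ and let $g=\hat G(x)\in[0,1]$. By convexity, $\Psi(u)\ge\Psi(x)+g(u-x)$ for all $u$. This gives $\Phi(y)\ge\Psi(x)+g(y-x)-g^2/2$. Together with the definition of $\Phi$,
$$\Psi(x)-\tfrac12(y-x-g)^2\le\Phi(y)-\tfrac12(x-y)^2\le\Psi(x).$$
Some $y_j$ lies within $\sqrt\rho/2$ of $x+g$. Hence $|\tilde\Psi(x)-\Psi(x)|\le\rho/8+\rho/2<\rho$.

**Mass of the window.** Since $\hat G$ is nondecreasing, the approximation implies that for every $r\in(0,1]$,
$$\hat G(z-r)-\frac{4\rho}r\le q^-(z)\le\hat G(z)\le q^+(z)\le\hat G(z+r)+\frac{4\rho}r .$$
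If $\Delta>0$, then $2\Delta\le q^+(z)-\hat G(z)$. If $\Delta<0$, then $2|\Delta|\le\hat G(z)-q^-(z)$. In both cases, the choice $r=8\rho/|\Delta|\le1$ gives $2|\Delta|\le\hat\nu(W)+|\Delta|/2$. ∎

### A.2 Proof for Proposition 3.4

Fix the group, and note that $n\ge\rho^{-2}/S\ge1/\rho$. We first show that empirical mass in a window implies true mass there. Define
$$T_i(z)=\sup_W\Big(\tfrac34\hat\nu_i(W)-\nu_i(W)\Big)_+,$$
where $W$ ranges over all intervals $(z,z+r]$ and $(z-r,z]$.

**Lemma A.2.** $\max_{z\in\mathcal Z}S^{-1}\sum_iT_i(z)=O_\psi(\rho)$.

*Proof.* Fix $i$, $z$ and one side of $z$. The windows on that side are nested. By the probability integral transform, we may represent $n\hat\nu_i(W)$ as the number of $n$ i.i.d. uniform variables that lie below $\nu_i(W)$.

If the supremum on this side exceeds $x/n$, then $\frac34j-nU_{(j)}>x$ for some order statistic $U_{(j)}$. This forces $j>x$ and $U_{(j)}<3j/(4n)$. By the Chernoff bound, the last event has probability at most $(\frac34e^{1/4})^j$, and $\frac34e^{1/4}<1$.

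Summing over $j>x$ and over both sides shows that $\mathbb Ee^{cnT_i(z)}\le2$ for some $c>0$. By independence of the clients and a union bound,
$$\mathbb P\Big(\max_zS^{-1}\sum_iT_i(z)>x\Big)\le|\mathcal Z|\,2^Se^{-cSnx}.$$
The maximum is therefore $O_\psi\big((S+\log|\mathcal Z|)/(Sn)\big)=O_\psi(\rho)$. ∎

Now condition on the first halves and on the auxiliary randomness. This fixes $z$ and all $\Delta_i,r_i,k_i,W_i$. Call client $i$ *active* if $|\Delta_i|\ge8\rho$. For an active client, Proposition 3.3 gives $|\Delta_i|\le2/3$, so $k_i\le n$.

Order the possible records of this client so that the group's positives in $W_i$ come first, in the order used by the rule. The marks remove all ties. The probability integral transform maps the second half to $n$ i.i.d. uniform variables, and these positives occupy $[0,\nu_i(W_i)]$. The positive mass whose decision is reversed is therefore
$$F_i=\min\{B_i,\nu_i(W_i)\},\qquad B_i\sim\mathrm{Beta}(k_i,n+1-k_i),$$
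with $B_i=0$ if $k_i=0$. The $B_i$ are conditionally independent, and
$$|\Delta_i|-\frac1n\le\mathbb EB_i\le|\Delta_i|,\qquad \operatorname{Var}B_i\le\frac{|\Delta_i|}n,\qquad \mathbb EB_i^j=\prod_{l=0}^{j-1}\frac{k_i+l}{n+1+l}\le j!\,|\Delta_i|^j .$$

**Regret.** An inactive client has no regret. An active client has regret at most $r_iB_i=8\rho B_i/|\Delta_i|$, which is $O_\psi(\rho)$ by the moment bound. The triangle inequality gives $\gamma_a(z)=O_\psi(\rho)$.

**Accepted mass.** We have
$$v_a(z)-q_a(z)=\frac1S\sum_i(G_i-\hat G_i)(z)-\frac1S\sum_{i\text{ inactive}}\Delta_i+\frac1S\sum_{i\text{ active}}\operatorname{sign}(\Delta_i)\,(F_i-|\Delta_i|).$$
Unconditionally, the first term is $O_\psi(\rho)$ by Lemma A.1(iii), which is uniform in $z$. The second term is at most $8\rho$ in absolute value.

For the third term, Lemma A.1(iii) gives $B_i-k_i/n=O_\psi(n^{-1/2})$. Since $F_i$ is a 1-Lipschitz function of $B_i$, also $F_i-\mathbb EF_i=O_\psi(n^{-1/2})$. By Lemma A.1(ii), the conditionally centered part of the third term is $O_\psi((Sn)^{-1/2})=O_\psi(\rho)$.

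It remains to bound the conditional mean. Proposition 3.3 gives $\frac98|\Delta_i|\le\frac34\hat\nu_i(W_i)\le\nu_i(W_i)+T_i(z)$. We use this together with $(x-t)_+\le x^2/(4t)$, for $x=B_i-\mathbb EB_i$ and $t=|\Delta_i|/8$:
$$\mathbb E\big(B_i-\nu_i(W_i)\big)_+\le\mathbb E\big(B_i-\tfrac98|\Delta_i|\big)_++T_i(z)\le\frac2n+T_i(z).$$
Hence $0\le|\Delta_i|-\mathbb EF_i\le3/n+T_i(z)$. Lemma A.2 and $1/n\le\rho$ complete the proof. ∎

### A.3 Proof for Proposition 3.5

There are $\binom{M+t}M\le(e(1+t/M))^M$ nondecreasing sequences of length $t$ in $\{0,\dots,M\}$. For the shared histogram, $t=|\mathcal Z|\le CM\sqrt S$. Its regret is zero because $\tau(z)=z$.

For the adaptive histogram, the partial sums of $\sigma_I-1$ form such a sequence of length $2KH$. There are then at most $2KH+M+1$ cut points. Since $H/M\le2S\rho$, the two sequences take at most $CM\log(2+S\rho)$ bits.

The interval $(\tau(z),z]$ lies in one cell $I$ and has length at most $1/(H\sigma_I)$. Since $\check\nu(I)/\sigma_I\le1/M$, the client's regret at any $z$ is at most
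$$\frac{\nu(I)}{H\sigma_I}\le\frac1H\Big(\frac1M+2\|\check G-G\|_\infty\Big).$$
This is $O_\psi(\rho)$, because $HM\ge1/\rho$ and $H\sqrt n\ge1/\rho$. Averaging over clients completes the proof. ∎

### A.4 Proof for Proposition 3.6

By Lemma A.1(ii), the sampling error in $\tilde p_a$ is $O_\psi((Sn)^{-1/2})$ and the rounding error is $O_\psi(1/(M\sqrt S))$. Both are $O_\psi(\rho)$, and projection does not increase the error. Moreover, for $v\in[0,1]$ and any $q$,
$$\Big|\frac v{p_a}-\frac q{\tilde p_a}\Big|\le\frac{|v-q|}\kappa+\frac{|\tilde p_a-p_a|}{\kappa^2}.\tag{2}$$

**Rank sketch.** The output uses at most four candidates, all selected without the second halves. The claim follows from Proposition 3.4 and (2).

**Histograms.** Condition on the second halves, which fixes the cut points. Let $\lceil Z\rceil_i$ be the smallest cut point of client $i$ that is at least $Z$, or $\infty$ if there is none. Then $Z\le\tau_i(z)$ exactly when $\lceil Z\rceil_i\le z$. By Lemma A.1(iii),
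$$\max_z\Big|\frac1S\sum_i(\hat G_i-G_i)(\tau_i(z))\Big|=O_\psi(\rho).$$
Define $d^\circ$ in the same way as $d$, with $\hat G_i(\tau_i(z))$ in place of the quotas. By (2), $\sup_\lambda|d^\circ(\lambda)-DEOO(\phi^\lambda)|=O_\psi(\rho)$.

Next, condition on everything except the offsets $U$. Then $d^\circ$ is fixed, and both $d$ and $d^\circ$ are continuous and nondecreasing. For fixed $\lambda$, the difference $d(\lambda)-d^\circ(\lambda)$ is an average of $S$ independent centered terms bounded by $C/M$. It is therefore $O_\psi(\rho)$.

Either $\hat\lambda=0$, or $d(\hat\lambda)=t$ for some $t\in\{-\alpha',\alpha'\}$. Suppose that $d(\hat\lambda)=t$ and $d^\circ(\hat\lambda)\ge t+x$. The point $\lambda_x=\min\{\lambda:d^\circ(\lambda)\ge t+x\}$ does not depend on the offsets, and $\lambda_x\le\hat\lambda$. By monotonicity, $d^\circ(\lambda_x)-d(\lambda_x)\ge x$. The case $d^\circ(\hat\lambda)\le t-x$ is symmetric. Consequently,
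$$\mathbb P\big(|d(\hat\lambda)-d^\circ(\hat\lambda)|\ge x\big)\le5\sup_\lambda\mathbb P\big(|d(\lambda)-d^\circ(\lambda)|\ge x\big),$$
and Lemma A.1(i) completes the proof. ∎

### A.5 Proof for Theorem 4.1

Let $\Gamma$ be the sum of the regrets of the at most four candidates in use. Put
$$\zeta=\rho+\sum_a|\tilde p_a-p_a|+|DEOO(\hat\phi)-d(\hat\lambda)|+\Gamma .$$
By Propositions 3.4 to 3.6, $\zeta=O_\psi(\rho)$. With probability at least $1-\delta$, we therefore have $\zeta\le C\rho\log(2/\delta)\le C\epsilon/C_0$, where $C$ does not depend on $C_0$. We work on this event.

**Fairness.** By (1), $|DEOO(\hat\phi)|\le\alpha-\epsilon/4+\zeta$. This is at most $\alpha$ when $C_0$ is large.

**Accuracy.** Let $\lambda$ be one of the grid points between which $\hat\phi$ interpolates, and write $z_a=z_a(\lambda)$. Define
$$\mathcal L(\phi)=\bar{\mathbb E}\big[\phi\,(1-(2+z_A)f)\big].$$
We have $|z_a-(2a-1)\hat\lambda/p_a|\le C\zeta$. Also, exchanging $f$ and $Y$ against a function of the client, $X$ and $A$ that is bounded by $C$ changes an expectation by at most $C\epsilon_0$. Hence every classifier $\phi$ satisfies
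$$\big|\mathcal L(\phi)-\big(R(\phi)-\bar{\mathbb E}[Y]-\hat\lambda\,DEOO(\phi)\big)\big|\le C(\zeta+\epsilon_0).\tag{3}$$

The factor $1-(2+z_A)f$ equals $f\cdot(Z-z_A)$ when $f>0$, and equals $1$ when $f=0$. So $\mathcal L$ is minimized by $\mathbb 1\{Z\le z_A\}$, and
$$\mathcal L(\phi^\lambda)-\min\mathcal L=\bar{\mathbb E}\big[f\,|Z-z_A|\,|\phi^\lambda-\mathbb 1\{Z\le z_A\}|\big]\le\Gamma+\epsilon_0 .$$
The last step uses that the two rules differ only where $|Z-z_A|\le1$.

Apply (3) at both grid points and interpolate. For every $\phi$,
$$R(\hat\phi)-R(\phi)\le\hat\lambda\,DEOO(\hat\phi)-\hat\lambda\,DEOO(\phi)+C(\zeta+\epsilon_0).$$
If $|DEOO(\phi)|\le\alpha$, then by (1) the right-hand side is at most
$$|\hat\lambda|(\alpha-\alpha')+C(\zeta+\epsilon_0)\le\epsilon/2+C(\zeta+\epsilon_0).$$
For large $C_0$, this proves part (2).

**Length.** The frequencies take $O(\log(M+1))$ bits, and $M\le2/(\rho\sqrt S)$. If $S\le1/\rho$, the message has at most $C\rho^{-1/2}$ bits. Otherwise it has at most $CM\log(2+S\rho)$ bits. In their respective ranges, both are at most $C\log(1+\sqrt{S\rho})/(\rho\sqrt S)$. Substituting the value of $\rho$ and using $\rho\le\epsilon$ gives the first bound. The shared bound follows from Proposition 3.5. ∎

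### A.6 Proof for Theorem 4.2

The idea is as follows. About half of the clients hide many bits in the locations of their scores. The others determine the optimal threshold, and with it the one hidden bit per client that matters. Accuracy forces most clients to act on this bit. Fairness then requires the server to predict the sum of these bits.

**Lemma A.3.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $m,L\ge1$ be integers with $m\epsilon\sqrt S\le c_1$. Suppose that either*

*(a) $m^24^L\epsilon\le c_1$, or*

*(b) the protocol is shared and $m(1+\log m)8^L\epsilon\le c_1$.*

*Then a protocol as in Theorem 4.2 has $b\ge mL/800$.*

*Proof.* **Step 1: a random federation.** For $j\in[m]$ and a binary string $x$ of length at most $L$, define
$$y(j,x)=\frac18+\frac1{8m}\Big(j-\frac12+\sum_{l\le|x|}(1-2x_l)4^{-l}\Big)\in\Big[\frac18,\frac14\Big].$$
Let $\mathcal Y$ be the set of the $m2^L$ points with $|x|=L$.

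Draw $J\in[m]$ and $\ell\in[L]$ independently and uniformly, and then draw $u\in\{0,1\}^{\ell-1}$ uniformly. Put $z^*=y(J,u)$. Summing geometric series shows that, for $|x|=L$,
$$|y(J,x)-z^*|\ge\frac{4^{-L}}{12m},\qquad |y(j,x)-z^*|\ge\frac{|j-J|}{24m}.\tag{4}$$
The points with $j<J$ lie below $z^*$, and those with $j>J$ lie above it. If $x$ extends $u$, then $y(J,x)<z^*$ exactly when $x_\ell=1$. By (4),
$$\Sigma:=\sum_{y\in\mathcal Y}\frac1{|y-z^*|}\le60\,m\,8^L(1+\log m).$$

*Placing mass $w$ at cost $z$* will mean giving probability $w(2+z)$ to the score $1/(2+z)$, with a Bernoulli label of that mean. The positives at this score then have mass $w$. Call the first $s=\lfloor S/2\rfloor\ge S/3$ clients *sources*, and the others *probes*.

- In group 0, every client places mass $1/32$ at each of the costs $-1$ and $1$.
- Source $i$ has strings $x_{i1},\dots,x_{im}\in\{0,1\}^L$. The string $x_{iJ}$ begins with $u$, and all other bits are independent and fair. In group 1, the source places mass $1/(64m)$ at each $y(j,x_{ij})$.
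- In group 1, each probe places mass $1/8$ at $z^*$, and mass $1/(64\,\Sigma\,|y-z^*|)$ at each $y\in\mathcal Y$.

These placements use total probability less than $1$. The remainder goes to records with score $0$ and label $0$. Thus $\epsilon_0=0$, and
$$p_0=\frac1{16},\qquad p_1=\frac1{64}+\frac{S-s}{8S}\in\Big[\frac5{64},\frac1{10}\Big].$$
By averaging, we may fix the public randomness and the server's randomness so that the protocol succeeds with probability at least $3/4$ on this random federation.

**Step 2: consequences of success.** Put $z_1=z^*$, $\lambda=z^*p_1\ge1/103$, and $z_0=-\lambda/p_0\in[-2/5,0)$. Let $\phi^*$ accept when $Z<z_A$, reject when $Z>z_A$, and accept with probability $\theta$ at $z^*$.

The true positive rate of $\phi^*$ in group 0 is $1/2$. In group 1 it is at most $1/5$ when $\theta=0$, and at least $4/5$ when $\theta=1$. Since $\alpha\le1/4$, we can choose $\theta$ so that $DEOO(\phi^*)=-\alpha$.

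Apart from a constant and the accepted mass at score $0$, the quantity $R(\phi)-\lambda\,DEOO(\phi)$ equals $\bar{\mathbb E}[\phi\,Y(Z-z_A)]$. Therefore
$$R(\phi)-R(\phi^*)\ge\lambda\big(DEOO(\phi)+\alpha\big)+\bar{\mathbb E}\big[Y\,|Z-z_A|\,|\phi-\phi^*|\big].$$
On success, both terms on the right are nonnegative and the left side is at most $\epsilon$. So success implies
$$DEOO(\hat\phi)\in[-\alpha,-\alpha+103\epsilon],\qquad \bar{\mathbb E}\big[Y\,|Z-z_A|\,|\hat\phi-\phi^*|\big]\le\epsilon.\tag{5}$$

For a source $i$, let $e_i=\mathbb E_i[Y|\hat\phi_i-\phi^*|]$. This does not depend on $\theta$, because sources have no mass at $z^*$. Call the source *bad* if $e_i>1/(512m)$. We claim that, for small $c_1$, success implies that at most $s/16$ sources are bad.

In case (a), every positive of a source has $|Z-z_A|\ge4^{-L}/(12m)$. By (5), $\sum_{i\le s}e_i\le12m4^LS\epsilon$. The number of bad sources is thus at most $6144\,m^24^LS\epsilon\le s/16$.

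In case (b), at least half of the clients are probes, and they use the same classifier as the sources. Their contribution to (5) gives $\sum_{y\in\mathcal Y}|\hat\phi-\phi^*|(y)\le128\,\Sigma\epsilon$ in group 1. The contribution of group 0 to $e_i$ is the same for all clients, and is at most $2\epsilon$. Hence
$$e_i\le\frac{2\Sigma\epsilon}m+2\epsilon\le122\cdot8^L(1+\log m)\,\epsilon\le\frac1{512m},$$
and no source is bad. This proves the claim.

Write $DEOO(\hat\phi)=S^{-1}\sum_ig_i$, where $g_i=\mathbb E_i[\hat\phi_iY(2A-1)/p_A]$. Let $\xi_i$ be bit $\ell$ of $x_{iJ}$. A source that is not bad satisfies
$$\Big|g_i-\Big(\frac{J-1+\xi_i}{64mp_1}-\frac12\Big)\Big|\le16e_i\le\frac1{32m}.\tag{6}$$

**Step 3: the messages reveal little about $\xi_i$.** Let $V=(J,\ell,u)$, and let $\Pi$ consist of $V$ and all messages. The *state* of a client consists of its strings (if it is a source), its sample and its private randomness. Given $V$, the states are independent, and each message is a function of one state. The states therefore remain independent given $\Pi$. Given $\Pi$, the reply is fixed, so $g_i$ and $e_i$ are functions of the state of client $i$.

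For a source $i$, the array $(x_{ij})_{j\in[m]}$ is uniform given $(J,\ell)$, and $P_i$ depends only on this array. By the chain rule and the independence of its $m$ strings,
$$I(\xi_i;\mathrm{msg}_i\mid V)=\frac1{mL}\sum_{j,l}I(x_{ijl};\mathrm{msg}_i\mid x_{ij1},\dots,x_{ij,l-1})=\frac1{mL}\sum_jI(x_{ij};\mathrm{msg}_i)\le\frac{b\log2}{mL}.$$
Let $\beta_i=|2\,\mathbb P(\xi_i=1\mid\Pi)-1|$, which depends only on $V$ and $\mathrm{msg}_i$. Pinsker's and Jensen's inequalities give
$$\mathbb E\beta_i\le\beta:=\sqrt{\frac{2b\log2}{mL}}.$$

**Step 4: anti-concentration.** Given $\Pi$, we can generate the states of the sources independently as follows. With probability $\beta_i$, draw the state of source $i$ conditionally on the likelier value of $\xi_i$. Otherwise call the source *free*, draw one potential state for each value of $\xi_i$, and choose between the two with a fair coin.

By Markov's inequality, at least $s/2$ sources are free, except with probability at most $2\beta$. Suppose that this holds, and condition on everything except the fair coins. One of the following two cases occurs.

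*Case 1: some $k\ge s/4$ free sources have a bad potential state.* The expected number of these sources that end up not bad is at most $k/2$. Success requires this number to be at least $k-s/16\ge3k/4$. By Markov's inequality, success has probability at most $2/3$.

*Case 2: some $k\ge s/4$ free sources have no bad potential state.* Fix the coins of all other sources. By (6) and $p_1\le1/8$, the sum $\sum_ig_i$ equals a constant plus $\sum a_i\xi_i$ over these $k$ sources, where
$$a_i\ge\frac1{8m}-\frac2{32m}=\frac1{16m}.$$
The outcomes for which this sum lies in a given half-open interval of length $1/(16m)$ form an antichain. By Sperner's theorem, as in Erdős (1945), their probability is at most
$$\binom k{\lfloor k/2\rfloor}2^{-k}\le\min\{1/2,\,k^{-1/2}\}.$$
By (5), success confines $\sum_ig_i$ to a fixed interval of length $103S\epsilon$. At most $1+1648\,mS\epsilon$ of the short intervals cover it. Since $k\ge S/12$, success has probability at most
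$$\frac12+1648\sqrt{12}\;m\epsilon\sqrt S\le\frac23$$
when $c_1$ is small.

Altogether, $3/4\le2/3+2\beta$. Thus $\beta\ge1/24$, which gives $b\ge mL/800$. ∎

It remains to choose $m$ and $L$. In both choices below, $m\ge1$, because $2\le S\le c/\epsilon^2$ and $c$ is small.

For part (1), let $S'=\max\{S,1/\epsilon\}$, and take
$$m=\Big\lfloor\frac{c_1}{2\epsilon\sqrt{S'}}\Big\rfloor,\qquad L=\lfloor\log_4(4\epsilon S')\rfloor\ge1 .$$
Then $m\epsilon\sqrt S\le c_1$, condition (a) holds, and
$$mL\gtrsim\frac{\log(4\epsilon S')}{\epsilon\sqrt{S'}}\gtrsim\frac{\log(1+\sqrt{S\epsilon})}{\epsilon\sqrt S}.$$

For part (2), let $S'=\max\{S,\Lambda^2\}$, and take
$$m=\Big\lfloor\frac{c_1}{8\epsilon\sqrt{S'}}\Big\rfloor,\qquad L=\lfloor\log_8(8\sqrt{S'}/\Lambda)\rfloor\ge1 .$$
Again $m\epsilon\sqrt S\le c_1$. Since $1+\log m\le\Lambda$, condition (b) holds, and
$$mL\gtrsim\frac{\log(8\sqrt{S'}/\Lambda)}{\epsilon\sqrt{S'}}\gtrsim\frac{\log(1+\sqrt S/\Lambda)}{\epsilon\sqrt S}.$$
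In both displays, the last step uses $\log(1+x)\le x$ when $S'>S$. Lemma A.3 now gives the theorem. ∎

### A.7 Proof for Theorems 5.1 and 5.2

For Theorem 5.1, use the rank sketch with $n_i$ in place of $n$, and round the frequencies to multiples of $\rho$. We have $N\ge\rho^{-2}$ and $S\le1/\rho$. The sample sizes enter the preceding proofs only through the following four estimates.

- The weighted empirical distribution is the pooled distribution of $N$ independent records, so Lemma A.1(iii) gives $O_\psi(N^{-1/2})$.
- The centered Beta terms contribute $O_\psi\big((\sum_i\pi_i^2/n_i)^{1/2}\big)=O_\psi(N^{-1/2})$.
- The deterministic part of the bias is at most $\sum_i3\pi_i/n_i=3S/N$.
- In Lemma A.2, $\sum_i\pi_iT_i=N^{-1}\sum_in_iT_i$, so the tail bound becomes $|\mathcal Z|\,2^Se^{-cNx}$.

All four contributions are $O_\psi(\rho)$, and the rest of the proof of Theorem 4.1 is unchanged.

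For Theorem 5.2, the shift leaves $DEOO$ unchanged. With $\mu=w_1/w_0-1$, the shifted error is
$$w_1\bar{\mathbb E}[Y]+w_0\,\bar{\mathbb E}\big[\phi\,(1-(2+\mu)Y)\big].$$
Let $\lambda_0=\lceil\kappa^{-2}\rceil+1$. Let $\lambda$ range over $[-\lambda_0,\lambda_0]$, and set $K=\lceil2\lambda_0/\kappa\rceil$ and $\alpha'=\alpha-\kappa\epsilon/(2\lambda_0)$. Define $z_a(\lambda)$ by rounding $\mu+(2a-1)\lambda/\tilde p_a$ down to $\mathcal Z$.

Then $z_0(\lambda_0)$ and $z_1(-\lambda_0)$ are below $-1$, so the selection is well defined. Propositions 3.3 to 3.6 hold as before. Applying the argument of Appendix A.5 to the shifted error divided by $w_0$ gives $|DEOO(\hat\phi)|\le\alpha'+\zeta$. It also bounds the excess error by
$$w_0\lambda_0(\alpha-\alpha')+C(\zeta+\epsilon_0)\le\epsilon/2+C(\zeta+\epsilon_0).$$
Taking $C_0$ large completes the proof. ∎
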